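# The Optimal Order of Propensity Robustness for the Estimation of Weighted Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted and trimmed treatment effects are a standard way to avoid extreme inverse propensity scores. Their usual Double Machine Learning (DML) estimators have a bias that is quadratic in the propensity error $\delta$, however well the outcome model is fitted. We ask how small this term can be made when the outcome nuisance may be parametrized freely, and we give matching upper and lower bounds. The lower bounds hold for every estimator and every outcome nuisance that is variation independent of the propensity score. With two treatments, the quadratic term can be removed for every smooth positive weight, and an explicit criterion decides whether the optimal term is $\delta^3$, $\delta^4$ or zero. It is $\delta^3$ for smooth trimming and $\delta^4$ for entropy and symmetric beta weights, so the required propensity rate $N^{-1/4}$ relaxes to $N^{-1/6}$ and $N^{-1/8}$. For bounded weights and more treatments, we show that i) with three treatments and regular boundary behaviour, only the generalized overlap weights avoid the quadratic term in all comparisons, and ii) with four or more, no weight avoids it in any comparison.

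## I. Introduction

Estimating an average treatment effect (ATE) from observational data usually involves two nuisance functions, an outcome model and a propensity score. The DML estimator [2] combines them so that its bias is the product of their errors. It also divides by the estimated propensity score, which makes it unstable when some treatments are rare for some units.

Huang et al. [1] call this instability *error compounding*. Their Robust Causal Learning (RCL) method seeks a score for multi-valued treatments that has no inverse propensity and is orthogonal to a high order, and they leave the best order open. Their score contains an unobserved potential outcome, and Section II shows that an observable ATE score cannot avoid the inverse. The inverse does disappear if the population is tilted by a function $h$ of the propensity score, as in trimming [3], [4] or overlap weighting [5], [6]. But the target then depends on the propensity score, whose error $\delta$ enters the bias on its own. This suggests a question: **once the inverse has been removed by tilting, to what order can an estimator be made insensitive to the propensity score?**

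The best general result we know is second order. Wang, Liu and Yang [7] obtain a product term plus $\delta^2$ for smooth tilts, and hence need $\delta=o(N^{-1/4})$. The same term appears for incremental interventions [8]. It is absent for linear tilts [9] and for functionals with a mixed bias [10].

Work on higher-order orthogonality removes all second-order terms at once. This is possible with suitable non-Gaussian treatment noise [11] or a finite-dimensional nuisance [12]. It is obstructed for binary treatments and in conditional moment models with continuous covariates [13]–[15]. We keep the product term and attack only the pure propensity term, whose size depends on how the outcome nuisance is parametrized. That a change of parametrization can produce exact double robustness is known from the odds ratio model [16], [17], and Ying [18] gives a criterion for a fixed parametrization. These works do not determine the best achievable order when exact double robustness fails.

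Our contributions are the following.

1. For two treatments and any smooth tilt, we construct an observable score whose pure propensity bias is $O(\delta^3)$. It is $O(\delta^4)$ under a curvature condition.
2. We determine the optimal order for every such tilt, over all parametrizations and all estimators. It is $3$, $4$ or $\infty$.
3. For tilts with bounded weights, we show that the order drops to $2$ with four or more treatments. With three treatments and regular boundary behaviour, it drops to $2$ for some pair unless $h$ is a generalized overlap weight.
4. We show that a linear model for the new nuisance can be fitted without losing the order gained.

Section II gives the setup and defines the order. Section III presents the score, the optimality theorems and the estimator. Section IV applies them to common weights, and Section V concludes. All proofs are in the Appendices.

## II. Preliminaries

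### A. The Problem Setup

We observe $N$ i.i.d. copies of $(Z,D,Y)$, with covariates $Z$, treatment $D\in\{d^1,\dots,d^n\}$ and outcome $Y$. Put $D^l=\mathbf 1\{D=d^l\}$. Let $\Delta$ be the open probability simplex. Let $\mathcal P$ be the set of laws $P$ of $(D,Y)$ with $\mathbb E_PY^2<\infty$ and $\pi(P)=(\mathbb E_PD^l)_{l\le n}\in\Delta$. Write $g^l(P)=\mathbb E_P[Y\mid D=d^l]$, and let $P_z\in\mathcal P$ be the conditional law given $Z=z$.

**Assumption 1 (Identification).** SUTVA, consistency and ignorability hold, so that $g^l(P_z)$ is the conditional mean of the potential outcome under $d^l$.

**Assumption 2 (Smooth tilt).** The known function $h:\Delta\to(0,\infty)$ is infinitely differentiable. We extend it to $(0,\infty)^n$ by homogeneity of degree one.

The target for the pair $(d^1,d^2)$ is
$$\theta_h=\mathbb E[\theta(P_Z)],\qquad \theta(P)=h(\pi)(g^1-g^2). \tag{1}$$
The other pairs use the same $h$, so all comparisons refer to one population.

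All theorems concern (1). The normalized effect $\theta_h/\mathbb E[h]$ is the unique $t$ at which (1) vanishes for the outcome $Y-tD^1$. Scores for (1) therefore give estimating equations for it, with an outcome nuisance that depends on $t$.

Suppose that a function $\psi(D,Y)$ has mean $\theta(P)$ whenever $\pi(P)=a$. Taking laws under which $Y$ is a function of $D$ gives
$$a^1\{\psi(d^1,y)-\psi(d^1,0)\}=h(a)y .$$
Thus the outcome must receive the weight $h(a)/a^1$. For the ATE, where $h=1$ on $\Delta$, this is the inverse propensity score.

**Definition 1 (Inverse-free tilt).** The tilt $h$ is *inverse-free* if $h(\pi)/\pi^l$ is bounded on $\Delta$ for every $l$.

### B. Scores and Their Orders

We write $a$ and $b$ for working values of the propensity score and the outcome nuisance. Our scores $\psi$ are uncentred, so the moment function in the sense of [1] is $\vartheta-\psi$.

**Example 1 (The RCL estimator).** Algorithm 1 of [1] replaces conditional treatment moments by sample means, and missing residuals by resampled factual ones. Take the true propensity score and a fixed bounded $\hat g^1$. By the law of large numbers, the error in estimating $\mathbb E[g^1]$ converges to
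$$\mathbb E[\{\pi^1p(\pi^1)-1\}(g^1-\hat g^1)]$$
for a polynomial $p$. If $\pi^1(P_Z)$ is continuously distributed, this is nonzero for some $\hat g^1$. Resampling therefore does not escape the restriction above.

**Example 2 (The DML score).** With $b$ a working value of $(g^1,g^2)$, the usual efficient score for (1) is
$$\psi_{\rm DML}=(b_1-b_2)\sum_l\partial_lh(a)D^l+\frac{h(a)}{a^1}D^1(Y-b_1)-\frac{h(a)}{a^2}D^2(Y-b_2).$$
Put $\ell=\nabla h(a)\cdot\pi=h(\pi)+O(|a-\pi|^2)$. The conditional bias is
$$\{\ell-h(\pi)\}(g^1-g^2)+\Big\{\ell-\frac{h(a)\pi^1}{a^1}\Big\}(b_1-g^1)-\Big\{\ell-\frac{h(a)\pi^2}{a^2}\Big\}(b_2-g^2). \tag{2}$$
The first term is the quadratic bias that we wish to reduce.

**Definition 2 (Outcome nuisance).** An *outcome nuisance* is a map $\beta$ from $\mathcal P$ to any set that is variation independent of $\pi$. That is, for all $P\in\mathcal P$ and $a\in\Delta$, some $P'\in\mathcal P$ has $\beta(P')=\beta(P)$ and $\pi(P')=a$.

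This standard requirement [16] prevents $\beta$ from containing the propensity score. No regularity of $\beta$ is assumed.

**Definition 3 (Attainable order).** The order $k$ is *attainable* if there are an outcome nuisance $\beta:\mathcal P\to\mathbb R^2$ and a score $\psi(D,Y;a,b)$, affine in $Y$, with the following property. For every compact $\mathcal K\subset\Delta$ there is $C$ such that
$$|\mathbb E_P\psi-\theta(P)|\le C\big(|a-\pi|\,|b-\beta|+|\beta|\,|a-\pi|^k\big) \tag{3}$$
whenever $a,\pi\in\mathcal K$, where $\pi=\pi(P)$ and $\beta=\beta(P)$. For $k=\infty$ the last term is omitted, which gives exact double robustness.

For a smooth score, (3) gives the orthogonal condition of [1] for all pure derivatives in $b$ and the first $k-1$ pure derivatives in $a$. By (2), the order $2$ is always attainable.

For lower bounds, let $Z$ be uniform on $[0,1]$ and let $\mathcal F\subset\mathcal P$ be finite. Define $\mathcal M(a,b,\delta,\mathcal F)$ as the set of data laws with all $P_z\in\mathcal F$ that satisfy one of two conditions:

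- $\pi(P_z)=a$ for all $z$; or
- $\beta(P_z)=b$ and $|\pi(P_z)-a|\le\delta$ for all $z$.

The product of the two nuisance errors is zero throughout this model.

**Definition 4 (Barrier and optimal order).** The order $k<\infty$ is a *barrier* if, for every outcome nuisance $\beta$, there are a value $b$, a compact $\mathcal K\subset\Delta$ and $c>0$ with the following property. For every sufficiently small $\delta$, some $a\in\mathcal K$ and some finite $\mathcal F$ satisfy
$$\inf_T\ \sup_{\mathcal M(a,b,\delta,\mathcal F)}\mathbb E|T-\theta_h|\ge c\,\delta^k\qquad\text{for every }N. \tag{4}$$
The infimum is over all estimators, which may know $a,b,\delta$ and $\mathcal F$. The *optimal order* is $k$ if $k$ is both attainable and a barrier. It is $\infty$ if $\infty$ is attainable.

A barrier at $k$ rules out every attainable order $k'>k$. Indeed, the sample mean of the corresponding score would have risk $O(\delta^{k'})$ on these models as $N\to\infty$.

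## III. The Proposed Method

### A. Construction of the Score

Let $n=2$ and identify $\pi$ with $\pi^1\in(0,1)$. Define
$$\rho(\pi)=\frac{\pi(1-\pi)}{h(\pi)},\qquad \mu=\mathbb E_PY,\qquad f=\theta(P).$$
Square brackets denote divided differences, so $\rho[a,\pi]=\{\rho(a)-\rho(\pi)\}/(a-\pi)$.

Given a smooth positive function $\phi$ on $(0,1)$, let $\Lambda$ be an antiderivative of $\phi\rho''/2$. We use the outcome nuisance
$$\beta_1=\frac f{\phi(\pi)},\qquad \beta_0=\mu+f\rho'(\pi)-\beta_1\Lambda(\pi), \tag{5}$$
and the score
$$\psi(D,Y;a,b)=\frac{(D^1-a)\{Y-b_0-b_1\Lambda(a)\}}{\rho(a)}. \tag{6}$$
For fixed $\pi$, the map $(g^1,g^2)\mapsto(\beta_0,\beta_1)$ is a linear bijection, so Definition 2 holds. The weights on $Y$ are $h(a)/a$ and $-h(a)/(1-a)$, which are bounded when $h$ is inverse-free.

**Theorem 1 (Bias of the score).** *For every $P$, $a$ and $b$,*
$$\mathbb E_P\psi-\theta(P)=\frac{\pi-a}{\rho(a)}\Big\{\beta_0-b_0+(\beta_1-b_1)\Lambda(a)+\beta_1\mathcal E(a,\pi)\Big\}, \tag{7}$$
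*where $\mathcal E(a,\pi)=\phi(\pi)\{\rho[a,\pi]-\rho'(\pi)\}-\Lambda(a)+\Lambda(\pi)$. Uniformly on compact sets:*

*(i) $\mathcal E=O(|a-\pi|^2)$ for every $\phi$.*

*(ii) If $\rho''$ has no zero and $\phi=|\rho''|^{-1/3}$, then*
$$\mathcal E=\tfrac1{24}\rho''(\pi)\phi''(\pi)(a-\pi)^3+O(|a-\pi|^4).$$

*(iii) $\mathcal E\equiv0$ if $\rho''\equiv0$, or if the function $\phi$ in (ii) is affine.*

The quantity $|\rho''|^{1/3}d\pi$ is the classical equi-affine arclength of the graph of $\rho$. The next theorem shows that no other nuisance and no other estimator improves on this construction.

**Theorem 2 (Optimal order for two treatments).** *Let $n=2$. Exactly one of the following holds.*

*(i) $\rho=Q/L$ for polynomials with $\deg Q\le2$ and $\deg L\le1$. The optimal order is $\infty$.*

*(ii) $\rho''$ has no zero and $\rho$ is not of that form. The optimal order is $4$.*

*(iii) $\rho''$ has a zero but is not identically zero. The optimal order is $3$.*

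Thus the quadratic term is never necessary with two treatments. At the other end, any tilt that allows an order above four allows exact double robustness.

### B. Multi-Valued Treatments

With more treatments, inverse-free tilts behave differently. For $n=3$, we call $h$ *regular at the edges* if each $h/\pi^l$ extends to a $C^2$ function up to the edge $\{\pi^l=0\}$, vertices excluded.

**Theorem 3 (Optimal order for three or more treatments).** *Let $h$ be inverse-free.*

*(i) Let $n=3$ and let $h$ be regular at the edges. If*
$$h(\pi)=\Big(\frac{c_1}{\pi^1}+\frac{c_2}{\pi^2}+\frac{c_3}{\pi^3}\Big)^{-1}\quad\text{for some }c_1,c_2,c_3>0, \tag{8}$$
*then every pair has optimal order $\infty$. Otherwise, at least one pair has optimal order $2$.*

*(ii) If $n\ge4$, every pair has optimal order $2$.*

Each pair is allowed its own outcome nuisance. The tilts (8) are the generalized overlap weights, which Li and Li [6] derived by minimizing a variance. Theorem 3 characterizes them through bias.

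### C. Establishment of the Estimators

Let $n=2$, and let the optimal order be $k\in\{3,4\}$. Take $\phi=1$ if $k=3$, and $\phi=|\rho''|^{-1/3}$ if $k=4$. Given fitted functions $\hat\pi$ and $\hat\beta$, put
$$\hat\theta=\frac1N\sum_{m=1}^N\psi\big(D_m,Y_m;\hat\pi(Z_m),\hat\beta(Z_m)\big).$$

If $\hat\beta$ is computed by inserting $(\hat\pi,\hat g)$ into (5), direct substitution shows that $\hat\theta$ is the DML estimator. A gain therefore requires that $\beta$ itself can be modelled accurately, which is a different assumption from accuracy of $\hat g$.

Since (5) involves $\pi$, fitting $\beta$ could also bring the quadratic error back. Algorithm 1 avoids this by using the derivative of the score in $a$ as the fitting equation. This device comes from bias-reduced doubly robust estimation [19].

> **Algorithm 1** (linear model for $\beta$)
>
> 1. **Input:** the sample, an independent fit $\hat\pi$, and bounded feature vectors $X_m=X(Z_m)$.
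> 2. Put $a_m=\hat\pi(Z_m)$, $V_m=(X_m,\Lambda(a_m)X_m)$ and $\dot V_m=(0,\Lambda'(a_m)X_m)$.
> 3. Put $\omega_m=1+(D^1_m-a_m)\rho'(a_m)/\rho(a_m)$.
> 4. Solve the linear system $\sum_mV_m\{\omega_m(Y_m-V_m^\top\hat\gamma)+(D^1_m-a_m)\dot V_m^\top\hat\gamma\}=0$.
> 5. **Return:** $\hat\theta=N^{-1}\sum_m(D^1_m-a_m)(Y_m-V_m^\top\hat\gamma)/\rho(a_m)$.

Let $\psi_m^*$ be the score of observation $m$ at the true nuisances. It equals the efficient score of Example 2. The norms below are taken over the law of $Z$.

**Corollary 4 (The estimator).** *Suppose that $\mathbb E[Y^2\mid Z]$ is bounded and that $\pi$ and $\hat\pi$ take values in a fixed compact subset of $(0,1)$. Let $\hat\pi$ come from an independent sample, with $\delta_N=\|\hat\pi-\pi\|_k=o_p(1)$.*

*(i) If $\hat\beta$ also comes from that sample and $\varepsilon_N=\|\hat\beta-\beta\|_2=o_p(1)$, then*
$$\hat\theta-\theta_h=\frac1N\sum_m(\psi^*_m-\theta_h)+O_p(\delta_N\varepsilon_N+\delta_N^k)+o_p(N^{-1/2}). \tag{9}$$

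*(ii) Suppose that $(X,\Lambda(\pi)X)$ has a nonsingular second moment matrix. Then Algorithm 1 is consistent. If $\beta_0$ and $\beta_1$ are linear in $X$, it satisfies (9) without the term $\delta_N\varepsilon_N$.*

Under the linear model, $\hat\theta$ therefore has the usual normal limit once $\delta_N=o_p(N^{-1/(2k)})$. This rate is $N^{-1/6}$ for $k=3$ and $N^{-1/8}$ for $k=4$. By (4), no estimator has uniformly root-$N$ risk over the models $\mathcal M$ when $\delta\to0$ more slowly than $N^{-1/(2k)}$.

## IV. Studies of Common Weights

We apply Theorem 2 to several tilts, most of them from Table 1 of [7]. All calculations are analytic, and no simulations are reported.

| Tilt | $h(\pi)$ | Optimal order |
|---|---|---|
| ATE | $1$ | $\infty$ |
| Overlap | $\pi(1-\pi)$ | $\infty$ |
| Rational trimming | $\pi(1-\pi)/\{\pi(1-\pi)+\epsilon\}$ | $\infty$ |
| Symmetric beta, $\nu>1$ | $\{\pi(1-\pi)\}^\nu$ | $4$ |
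| Entropy | $-\pi\log\pi-(1-\pi)\log(1-\pi)$ | $4$ |
| Smooth trimming [4], small $\epsilon$ | $\Phi(\frac{\pi-\alpha}\epsilon)\Phi(\frac{1-\alpha-\pi}\epsilon)$ | $3$ |

In the first three rows, $\rho$ is a polynomial of degree at most two. The first two are familiar mixed-bias functionals [10].

*a) Beta weights.* Here $(\log\rho)''>0$, so $\rho''>0$. Since $\rho$ diverges at both endpoints, it is not of the form $Q/L$. To see the size of the gain, take $\nu=2$, $\pi=1/2$, $a=\pi+\delta$ and a correct outcome nuisance for each score. The leading relative bias is $8\delta^2$ in (2) and $\frac{16}3\delta^4$ in (7).

*b) Entropy weights.* We have
$$U(\pi):=\frac1{\rho(\pi)}=\int_0^1\Big\{\frac1{t+(1-t)\pi}+\frac1{1-t\pi}\Big\}dt .$$
This is an integral of reciprocals of positive affine functions. The Cauchy–Schwarz inequality gives $2U'^2<UU''$, that is, $\rho''<0$. Moreover, $\rho$ is not rational.

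*c) Smooth trimming.* Here $\Phi$ is the normal distribution function and $0<\alpha<1/2$. The positive function $\rho$ tends to zero at both endpoints, so it is not convex. For small $\epsilon$ we have $\rho(\alpha/2)=\rho(1-\alpha/2)>\rho(1/2)$, so it is not concave. Hence $\rho''$ changes sign.

## V. Conclusion

With two treatments, the quadratic propensity bias of weighted effects comes from the choice of outcome nuisance. A suitable choice reduces it to third or fourth order, or to zero for an explicit rational family, and these orders cannot be improved. With more treatments and inverse-free tilts, the quadratic bias is unavoidable under the conditions of Theorem 3, except for three-treatment generalized overlap weights. We leave open i) whether edge regularity can be dropped from Theorem 3(i), and ii) the best rates for estimating the nuisance (5) over nonparametric classes.

## VI. Appendices

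### A. Proof of Theorem 1

We have $\mathbb E_P[D^1Y]=\pi\mu+\rho(\pi)f$. Hence, for any constant $\kappa$,
$$\mathbb E_P[(D^1-a)(Y-\kappa)]-\rho(a)f=(\pi-a)\{\mu+f\rho[a,\pi]-\kappa\}.$$
Substituting (5) and $\kappa=b_0+b_1\Lambda(a)$ gives (7).

Put $r=\rho''$ and $e=a-\pi$. Taylor expansion at $\pi$ gives
$$\mathcal E=-\frac{\phi r'+3\phi'r}{12}\,e^2-\frac{\phi r''+4\phi'r'+2\phi''r}{24}\,e^3+O(e^4).$$
This proves (i). For $\phi=|r|^{-1/3}$ we have $\phi r'+3\phi'r=0$. Differentiating gives $\phi r''+4\phi'r'+3\phi''r=0$, and (ii) follows.

Claim (iii) is immediate if $r\equiv0$, or if $\phi$ and $r$ are constant. Otherwise $r=\pm\phi^{-3}$, where $\phi$ has constant slope $\gamma\ne0$. Then $\rho=\pm1/(2\gamma^2\phi)$ up to an affine function, and $\Lambda=\mp1/(2\gamma\phi)$ up to a constant. Therefore
$$\phi(\pi)\{\rho[a,\pi]-\rho'(\pi)\}=\mp\frac1{2\gamma}\Big\{\frac1{\phi(a)}-\frac1{\phi(\pi)}\Big\}=\Lambda(a)-\Lambda(\pi).\qquad\blacksquare$$

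### B. Three Lemmas

The first lemma is the random-partition argument familiar from [20], [21].

**Lemma 5.** *Let $\beta(P_0)=\beta(P_1)=b$ and $|\pi(P_0)-\pi(P_1)|\le\delta$. For $w\in(0,1)$, put $\bar P=(1-w)P_0+wP_1$ and*
$$\Gamma=|\theta(\bar P)-(1-w)\theta(P_0)-w\theta(P_1)|.$$
*For every $N$, the minimax risk over $\mathcal M(\pi(\bar P),b,\delta,\{P_0,P_1,\bar P\})$ is at least $\Gamma/2$.*

*Proof.* The constant choice $P_z=\bar P$ belongs to the model. Now divide $[0,1]$ into $M$ equal cells. Independently for each cell, use $P_1$ with probability $w$ and $P_0$ otherwise. Every realization belongs to the model.

When no two covariates share a cell, the conditional law of the data, averaged over realizations, is the same as under $\bar P$. The two data laws are thus within $N^2/M$ in total variation. The random target converges in $L^1$ to $\theta'=(1-w)\theta(P_0)+w\theta(P_1)$ as $M\to\infty$. Finally,
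$$\min(|T-\theta(\bar P)|,\Gamma)+\min(|T-\theta'|,\Gamma)\ge\Gamma .$$
Take expectations and let $M\to\infty$. $\blacksquare$

We next compute $\Gamma$. For any $n$, put $\sigma=\pi^1+\pi^2$ and use the coordinates
$$x=\pi^1/\sigma\in(0,1),\qquad y=(\pi^3,\dots,\pi^n)/\sigma\in(0,\infty)^{n-2}.$$
Define
$$\mu=xg^1+(1-x)g^2,\qquad f=\frac{\theta(P)}\sigma,\qquad \rho(x,y)=\frac{x(1-x)}{h(x,1-x,y)} .$$
These agree with Section III-A when $n=2$, and
$$xg^1=x\mu+\rho f. \tag{10}$$

A *section* of an outcome nuisance $\beta$ is a choice of one law for each $(x,y)$, all with the same value of $\beta$. By Definition 2, every law lies in a section. On a section, $\mu$ and $f$ are functions of $(x,y)$, possibly discontinuous.

Restrict a section to a line, parametrized affinely by $t$ in an open interval $I$. Let $v=dx/dt$, and regard $\rho,\mu,f$ as functions of $t$. Put
$$K_t(u)=v\mu(t)+f(t)\rho[u,t].$$
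For a compact interval $J\subset I$, define
$$G_J(\eta)=\sup\,(t-s)\,|K_t(u)-K_s(u)|.$$
The supremum is over $s,t\in J$ with $0<t-s\le\eta$, and over $u$ in the closed middle half of $[s,t]$. We call the section *$k$-flat* on the line if $\liminf_{\eta\to0}G_J(\eta)/\eta^k=0$ for every $J$.

**Lemma 6.** *If $k$ is not a barrier, then there is an outcome nuisance all of whose sections are $k$-flat on every line.*

*Proof.* Mix the laws of a section at $s<t$ with weights $w_s,w_t$, and let $\bar\sigma=w_s\sigma_s+w_t\sigma_t$. The quantities $x$, $y$, $\mu$ and $xg^1$ mix linearly with the weights $\tilde w_j=w_j\sigma_j/\bar\sigma$. So the mixture lies on the same line, at a parameter $u$ that can be placed anywhere in $(s,t)$. By (10), its value $\bar f$ satisfies
$$\rho(u)\bar f=\sum_{j\in\{s,t\}}\tilde w_j\{v(j-u)\mu(j)+\rho(j)f(j)\}.$$
Consequently,
$$\Gamma=\bar\sigma\Big|\bar f-\sum_j\tilde w_jf(j)\Big|=\frac{\bar\sigma}{\rho(u)}\,\frac{(t-u)(u-s)}{t-s}\,|K_t(u)-K_s(u)| .$$

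On $J$, the factor $\bar\sigma/\rho$ is bounded below and $\pi$ is Lipschitz in $t$. In the middle half, $(t-u)(u-s)\ge\frac3{16}(t-s)^2$.

If some section is not $k$-flat, then $G_J(\eta)\ge c\eta^k$ for some $J$, some $c>0$ and all small $\eta$. Lemma 5 then gives (4) for this nuisance, with $\mathcal K$ the image of $J$. If this happens for every nuisance, $k$ is a barrier. $\blacksquare$

**Lemma 7.** *Consider a section on a line. Primes denote derivatives in $t$.*

*(a) If it is $3$-flat, then $f|\rho''|^{1/3}$ is constant on $I$.*

*(b) If it is $2$-flat and $v=0$, then $f|\rho'|^{1/2}$ is constant on $I$.*

*(c) If it is $2$-flat, then $f$ is continuous wherever $\rho''\ne0$. If in addition $f$ is continuous on $I$, then $(v\mu+f\rho')'=f\rho''/2$.*

*(d) If it is $4$-flat, then $f\cdot\{3\rho''\rho''''-4(\rho''')^2\}=0$ on $I$.*

*Proof.* Under $k$-flatness, each $J$ has a sequence $\eta_j\to0$ with $G_J(\eta_j)=o(\eta_j^k)$. Divide $J$ into $\lceil|J|/\eta_j\rceil$ equal steps. Their length $\eta$ eventually lies in $[\eta_j/2,\eta_j]$, so $G_J(\eta)=o(\eta^k)$ by monotonicity. We call these the *good partitions* of $J$.

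*Parts (a) and (b).* Take $p=2$ in (a) and $p=1$ in (b). For $s<t$ in $J$, put $\eta=t-s$ and $t_i=s+i\eta/(p+1)$. Take the divided difference of $K_t-K_s$ over $t_1,\dots,t_p$. The $\mu$ terms cancel if $p=2$, and they vanish in (b) because $v=0$. Hence
$$\big|f(t)\rho[t_1,\dots,t_{p+1}]-f(s)\rho[t_0,\dots,t_p]\big|\le 6G_J(\eta)/\eta^p. \tag{11}$$

Let $q=\rho^{(p)}$, and suppose first that $q\ne0$ on $J$. Each divided difference in (11) equals $q/p!$ at the mean of its nodes, up to $O(\eta^2)$. The two means differ by $\eta/(p+1)$, so
$$\frac{\rho[t_0,\dots,t_p]}{\rho[t_1,\dots,t_{p+1}]}=\Big|\frac{q(s)}{q(t)}\Big|^{1/(p+1)}+O(\eta^2).$$
Thus $F=f|q|^{1/(p+1)}$ satisfies
$$F(t)=F(s)\{1+O(\eta^2)\}+O\big(G_J(\eta)/\eta^p\big).$$
Along good partitions the last term is $o(\eta)$. Iterating over the $O(1/\eta)$ steps shows that $F$ has equal values at the endpoints of $J$. So $F$ is constant on each component of $\{q\ne0\}$. This finishes the proof if $q$ has no zero.

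Otherwise, each component has an endpoint $t_*\in I$ with $q(t_*)=0$, say its right endpoint. Fix $s$ in the component so close to $t_*$ that $G_{[s,t_*]}(t_*-s)<\infty$, which flatness permits. Let $t\uparrow t_*$ in (11). By the mean value theorem for divided differences, the coefficient of $f(t)$ tends to $q(\xi)/p!\ne0$ for some $\xi\in(s,t_*)$. Hence $f(t)$ stays bounded and $F(t)\to0$. A left endpoint is treated in the same way. So $F=0$ on every component, and therefore on $I$.

*Part (c).* Let $\rho''(s_0)\ne0$, and let $J$ be a compact neighbourhood of $s_0$. Inequality (11) with $p=2$ holds for any section. Apply it with $t=s_0+\eta_j/2$ and $|s-s_0|\le\eta_j/4$. Its right side tends to zero, and both divided differences tend to $\rho''(s_0)/2$, uniformly in $s$. Taking $s=s_0$ gives $f(t)\to f(s_0)$. It then follows that $\sup_s|f(s)-f(s_0)|\to0$, which is continuity at $s_0$.

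Now let $f$ be continuous and put $H=v\mu+f\rho'$. At the midpoint $u$ of $[s,t]$,
$$K_t(u)-K_s(u)=H(t)-H(s)-\frac\eta4\{(f\rho'')(t)+(f\rho'')(s)\}+O(\eta^2).$$
The left side is $o(\eta)$ along good partitions. Summing shows that the increment of $H$ over $J$ is $\frac12\int_Jf\rho''$.

*Part (d).* Fix $s$, and put $t=s+\eta$ and $u_i=s+i\eta/4$. Write $A_z=\rho[u_1,u_2,z]$ and $B_z=\rho[u_1,u_2,u_3,z]$. The first and second divided differences of $K_t-K_s$ give
$$f(t)A_t-f(s)A_s=O\big(G_J(\eta)/\eta^2\big),\qquad f(t)B_t-f(s)B_s=O\big(G_J(\eta)/\eta^3\big).$$
Eliminating $f(t)$ yields $f(s)(A_sB_t-B_sA_t)=O(G_J(\eta)/\eta^3)$, which is $o(\eta)$ along $\eta_j$. On the other hand,
$$\frac{A_sB_t-B_sA_t}\eta=A_s\,\rho[u_1,u_2,u_3,s,t]-B_s\,\rho[u_1,u_2,s,t]\longrightarrow\frac{\rho''\rho''''}{48}-\frac{(\rho''')^2}{36},$$
with the derivatives evaluated at $s$. $\blacksquare$

### C. Proof of Theorem 2

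A smooth function $Q/L$ is either a polynomial of degree at most two, or an affine function plus $c/L$. So case (i) holds exactly when $\rho''\equiv0$, or when $\rho''$ has no zero and $|\rho''|^{-1/3}$ is affine. The three cases are therefore exclusive and exhaustive. Theorem 1 gives attainability in each of them.

In case (ii), the function
$$\big(|\rho''|^{-1/3}\big)''=-\tfrac19|\rho''|^{-7/3}\{3\rho''\rho''''-4(\rho''')^2\}$$
is nonzero at some point. For any outcome nuisance, take a section through a law with that propensity and $f\ne0$. By Lemma 7(d), it is not $4$-flat. By Lemma 6, $4$ is a barrier.

In case (iii), take a section through a law with $f\rho''\ne0$. The function $f|\rho''|^{1/3}$ is nonzero there and vanishes at a zero of $\rho''$. By Lemma 7(a), the section is not $3$-flat. By Lemma 6, $3$ is a barrier. $\blacksquare$

### D. Proof of Theorem 3

The order $2$ is attainable by (2).

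**Part (ii).** Consider a line on which $\pi^3$ and $\pi^4$ vary with a fixed sum, while all other coordinates are fixed. On it $v=0$. Since $h$ is inverse-free, $\rho\to\infty$ at both ends. Hence $\rho'$ has a zero but is not identically zero. By Lemma 7(b), a section through a law with $f\rho'\ne0$ is not $2$-flat. By Lemma 6, $2$ is a barrier. Relabelling gives the same conclusion for every pair.

**Part (i), attainability.** Let $h$ be given by (8). Put $e=(1,-1,0)$ and $\lambda_l(\pi)=c_lh(\pi)/\pi^l$, so that $\sum_l\lambda_l=1$. Define
$$\beta_l=\lambda_l(\pi)(g^1-g^2)-e_lg^l,\qquad \psi=\sum_{l=1}^3\frac{h(a)}{a^l}D^l(e_lY+b_l),$$
where $b$ lies in the plane $\sum_lb_l=0$. For fixed $\pi$, the map $(g^1,g^2)\mapsto\beta$ is a linear bijection onto this plane. Since $h(a)\pi^l\lambda_l(\pi)/a^l=h(\pi)\lambda_l(a)$, we obtain
$$\mathbb E_P\psi-\theta(P)=h(a)\sum_l\Big(\frac{\pi^l}{a^l}-1\Big)(b_l-\beta_l).$$
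This is (3) with $k=\infty$. The other pairs are symmetric.

**Part (i), converse.** Suppose that $2$ is a barrier for none of the three pairs. We derive (8). For the pair $(1,2)$, take the nuisance supplied by Lemma 6. Now $y$ is a scalar, and $\rho(x,y)\to\infty$ as $y\to0$.

*Step 1: monotonicity.* Each vertical line contains a point with $\rho_y<0$. Apply Lemma 7(b) to a section with $f\ne0$ at that point. It shows that $\rho_y$ has no zero on the line. Thus $\rho_y<0$ everywhere, that is, $\partial_3h>0$. The other two pairs give $\partial_1h>0$ and $\partial_2h>0$.

*Step 2: a Monge–Ampère equation.* We show that
$$\Omega=\frac{\rho_{xx}\rho_{yy}-\rho_{xy}^2}{\rho_y^2}\quad\text{does not depend on }y. \tag{12}$$
Fix $x_0$ and a section with $f(x_0,1)\ne0$. Put $S=(-\rho_y)^{1/2}$. By Lemma 7(b), $f=c(x)/S$ for some function $c$ with $c(x_0)\ne0$.

Since $\rho$ is not affine in $y$, each vertical line contains a point with $\rho_{yy}\ne0$. Along a sufficiently steep non-vertical line through that point, $\rho''$ is nonzero there. Lemma 7(c) then shows that $c$ is continuous. Hence $f$ is continuous.

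Put $\kappa=\mu+f\rho_x$ and $\chi=f\rho_y=-cS$. Lemma 7(c) in the direction $(1,\alpha)$ gives the directional derivative
$$(\partial_x+\alpha\partial_y)(\kappa+\alpha\chi)=\tfrac12f(\rho_{xx}+2\alpha\rho_{xy}+\alpha^2\rho_{yy}).$$
Nearby points are joined by two short segments of slopes $0$ and $1$, so $\kappa$ is continuous. These identities therefore hold in the sense of distributions. Taking $\alpha=0,\pm1$ gives
$$\kappa_x=\tfrac12f\rho_{xx},\qquad \kappa_y+\chi_x=f\rho_{xy}=-2cS_x .$$
Eliminating $\kappa$ yields
$$c''S=c\{S_{xx}+\tfrac12(\rho_{xx}/S)_y\}.$$
Now substitute $\rho_{xxy}=-2SS_{xx}-2S_x^2$, $S_x=-\rho_{xy}/(2S)$ and $S_y=-\rho_{yy}/(2S)$. This gives $c''=c\,\Omega/4$. The continuous function $c\,\Omega$ is thus independent of $y$. Since $c(x_0)\ne0$ and $x_0$ was arbitrary, (12) follows.

*Step 3: a symmetric form.* On $(0,\infty)^3$, put $\lambda_l=\pi^l\partial_lh/h$. These are positive by Step 1 and sum to one by homogeneity. For $i\ne j$, define
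$$A_{ij}=\lambda_i\lambda_j-\pi^i\pi^j\partial_i\partial_j\log h=\pi^i\pi^jh\,\partial_i\partial_j(1/h),$$
and let $E(A)=A_{12}A_{13}+A_{12}A_{23}+A_{13}A_{23}$.

Extend $\rho$ as the homogeneous function $\pi^1\pi^2/h$, and put $B_{ij}=\pi^i\pi^j\partial_i\partial_j\rho/\rho$. The symmetric matrix $B$ has zero row sums, and differentiation gives
$$B_{12}=A_{12}+\lambda_3,\qquad B_{13}=A_{13}-\lambda_3,\qquad B_{23}=A_{23}-\lambda_3 .$$
At $(x,1-x,y)$, the Hessian in (12) is $\rho$ times the matrix of the form $B$ on the vectors $(\frac1x,-\frac1{1-x},0)$ and $(0,0,\frac1y)$. Modulo $(1,1,1)$, the first vector equals $(\frac1{x(1-x)},0,\frac1{1-x})$. Also $\rho_y=-\lambda_3\rho/y$. Hence
$$x^2(1-x)^2\,\Omega=\frac{B_{11}B_{33}-B_{13}^2}{\lambda_3^2}=\frac{E(B)}{\lambda_3^2}=\frac{E(A)-2\lambda_3A_{12}}{\lambda_3^2}-1. \tag{13}$$

*Step 4: the edge.* The function $h(\cdot,\cdot,1)$ is bounded and increasing in both arguments. Therefore
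$$h/\pi^3=h(\pi^1/\pi^3,\pi^2/\pi^3,1)$$
tends to its supremum as $\pi^3\to0$. This limit is a positive constant, independent of $(\pi^1,\pi^2)$.

By edge regularity, $\log(h/\pi^3)$ is thus $C^2$ up to the edge and constant on it. It follows that $\lambda\to(0,0,1)$ and that all $A_{ij}\to0$ as $y\to0$. By (12), expression (13) is identically $-1$. Applying the same argument to the other pairs gives
$$E(A)=2\lambda_3A_{12}=2\lambda_2A_{13}=2\lambda_1A_{23}. \tag{14}$$

*Step 5: solving the system.* Insert (14) into the definition of $E(A)$ and use $\sum_l\lambda_l=1$. We obtain $E(A)=E(A)^2/(4\lambda_1\lambda_2\lambda_3)$. So the continuous function $E(A)/(4\lambda_1\lambda_2\lambda_3)$ is identically $1$ or identically $0$.

If it is $1$, then $A_{ij}=2\lambda_i\lambda_j$, which means $\partial_i\partial_jh=0$ for $i\ne j$. By homogeneity $h$ is linear, and a positive linear function is not inverse-free.

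Hence it is $0$, and $\partial_i\partial_j(1/h)=0$ for $i\ne j$. Then $\partial_l(1/h)$ depends only on $\pi^l$ and is homogeneous of degree $-2$. It equals $-c_l/(\pi^l)^2$, with $c_l>0$ by Step 1. Euler's identity gives $1/h=\sum_lc_l/\pi^l$, which is (8). $\blacksquare$

### E. Proof of Corollary 4

Condition on the auxiliary sample. The assumptions imply that $\beta$ is bounded.

(i) The fitted and true scores differ by at most
$$C\{|\hat\beta-\beta|+(1+|Y|)|\hat\pi-\pi|\},$$
which is $o_p(1)$ in $L^2$. By Chebyshev's inequality, the centred sample mean of their difference is $o_p(N^{-1/2})$. Its expectation is $O(\delta_N\varepsilon_N+\delta_N^k)$ by (3) and the Cauchy–Schwarz inequality.

(ii) Let $U_m(\gamma)$ be the expression in braces in Step 4 of Algorithm 1. The matrix of the linear system is
$$\hat J=\frac1N\sum_mV_m\{\omega_mV_m-(D^1_m-a_m)\dot V_m\}^\top .$$
It converges in probability to the second moment matrix of $(X,\Lambda(\pi)X)$. Thus $\hat\gamma=O_p(1)$. Moreover, $\hat\theta$ is affine in $\hat\gamma$, with gradient
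$$-\frac1N\sum_m\frac{(D^1_m-a_m)V_m}{\rho(a_m)}=O_p(N^{-1/2}+\delta_N). \tag{15}$$
So $\hat\theta$ differs by $o_p(1)$ from the sample mean of the score with $b=0$. That mean is consistent by (7).

Now let the linear model hold with coefficient $\gamma$. Differentiating (6) shows that $U_m(\gamma)=-\rho(a)\partial_a\psi$ at $a=a_m$ and $b=\beta$. By Theorem 1, the conditional bias at $b=\beta$ is smooth in $a$ and vanishes to order $k$ at $a=\pi$. Hence
$$\mathbb E[U_m(\gamma)\mid Z_m]=O(|a_m-\pi|^{k-1}).$$
It follows that
$$\hat\gamma-\gamma=\hat J^{-1}\frac1N\sum_mV_mU_m(\gamma)=O_p(N^{-1/2}+\delta_N^{k-1}).$$
By (15), replacing $\gamma$ by $\hat\gamma$ changes the estimator by $O_p(\delta_N^k)+o_p(N^{-1/2})$. Part (i) with $\hat\beta=\beta$ completes the proof. $\blacksquare$
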